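# Self-Join-Free Relational Hybrid Models of Finite Rank Are within Bounded Divergence of a Mixture of IID Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted relational variational inference replaces a relational model by a mixture of iid laws. Its error bounds assume that the model extends to a much larger population. We ask what can be guaranteed from the form of the parfactors alone. Suppose that no parfactor joins an atom to itself, and that all atoms but one are finite-valued or have positive potentials whose logarithms have finite rank. We prove that the whole joint law is then close to a mixture of iid laws in the following sense: the KL divergence is at most an absolute constant times the sum of the alphabet sizes and ranks. The bound does not depend on the population sizes or the weights, and it needs no smoothness or moment conditions. For two atoms, one of them $d$-valued, the model is pointwise at most $2^{d-1}$ times a mixture. The linear order of the divergence is optimal, the base $2$ cannot be lowered below $\sqrt2$, and a single self-join can make the divergence unbounded.

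## 1 Introduction

Relational hybrid models describe large populations of discrete and continuous random variables (**rvs**) with a few parameterized factors. Choi and Amir [1] proposed to approximate such a model by a *variational form*, in which the rvs of each relational atom are iid given latent variables. Inference can then be carried out on the latent variables.

Their error analysis assumes that an atom of $n$ rvs is the marginal of an exchangeable atom of $\bar n$ rvs. The bounds are useful when $\bar n\gg dn$ for $d$-valued atoms, and when $\bar n\gg n^2$ for continuous ones. A parfactor does not come with such an extension, because enlarging its domain changes its marginals. For general $d$-valued exchangeable laws, the known guarantee is domination by a mixture up to a factor of order $n^{(d-1)/2}$ [2].

The models that motivate [1] have a different property. In both the linear Gaussian parfactor and the competing workshops model, each atom is iid once the other atoms are fixed. The proof sketch of [1, Lemma 2] also treats one atom at a time, in the limit of infinite populations. This suggests a question about finite populations:

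> If each atom is *separately* a mixture of iid rvs given the others, how far can the model be from being *jointly* such a mixture?

We show that the worst-case divergence is proportional to the dimension of the conditional families, whatever the population sizes. The main step is a resampling inequality for a single atom, which holds in every exponential family and whose cost adds over atoms.

We define the models (Section 2) and collect standard tools (Section 3). We then construct the variational form (Section 4) and prove the resampling lemmas (Section 5). These give the main theorem, which we complement with lower bounds (Section 6). Section 7 discusses earlier work.

## 2 Self-Join-Free Relational Hybrid Models

We consider $K$ **atoms** $\mathbf X_1,\dots,\mathbf X_K$. Atom $k$ consists of $n_k$ rvs $X_k(1),\dots,X_k(n_k)$ in a standard Borel space with a $\sigma$-finite reference measure. A **parfactor** on atoms $k_1,\dots,k_j$, with potential $\phi\ge0$, contributes the weight
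$$\prod_{i_1,\dots,i_j}\phi\big(X_{k_1}(i_1),\dots,X_{k_j}(i_j)\big),$$
where the indices range independently. Predicates that share a parameter variable are regarded as one vector-valued atom. A **relational hybrid model (RHM)** is the normalized product $P$ of finitely many parfactors. It is **self-join-free** if $k_1,\dots,k_j$ are distinct in every parfactor.

**Definition** (Rank). A family of densities with respect to a $\sigma$-finite measure $\mu$ has **rank** $r\ge1$ if it is of the form
$$\mathcal F=\Big\{e^{\langle v,u(\cdot)\rangle}:\ v\in\mathbb R^r,\ \int e^{\langle v,u\rangle}d\mu=1\Big\}$$
for a measurable map $u$ into $\mathbb R^r$. Nothing else is assumed about $u$ or $\mu$.

**Definition** (Separately Variational). A law $P$ is **separately variational over** $(\mathcal F_1,\dots,\mathcal F_K)$ if, for every $k$, the conditional law of $\mathbf X_k$ given the other atoms is $\int p^{n_k}\,\Pi_k(dp\mid\text{other atoms})$. Here $\Pi_k$ is a Markov kernel into $\mathcal F_k$, and $p^n$ is the law of $n$ iid draws from $p$.

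Every self-join-free RHM is separately variational, because each atom is conditionally iid. Suppose that the non-unary potentials involving atom $k$ are positive. Suppose also that the constants and the functions $x\mapsto\log\phi(\dots,x,\dots)$ span a space of dimension $r_k$. Absorbing the unary potentials into $\mu$, we may then take $\mathcal F_k$ of rank $r_k$. For example, the potentials $e^{-(x-y)^2}$, $e^{\cos(x-y)}$ and $e^{-(x-y)^4}$ give ranks $3$, $3$ and $5$, with arbitrary unary potentials.

The definition also covers attractive self-joins. For a standard Gaussian vector $\gamma$,
$$\prod_{i,j}e^{\langle\zeta(x_i),\zeta(x_j)\rangle/2}=\mathbb E\prod_ie^{\langle\gamma,\zeta(x_i)\rangle},$$
so it suffices to append the coordinates of $\zeta$ to $u$.

## 3 Background: Variational Forms and Standard Tools

A **variational form** is a law
$$Q=\int\theta_1^{n_1}\otimes\dots\otimes\theta_K^{n_K}\ \Phi(d\theta_1,\dots,d\theta_K),$$
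whose latent variables $\theta_k$ are probability measures.

Logarithms are natural, and $C$ denotes absolute constants that may change from line to line. A **test function** is a measurable function bounded above and away from zero. We use the Donsker–Varadhan formula
$$\mathrm{KL}(P\|Q)=\sup_f\big(\mathbb E_P\log f-\log\mathbb E_Qf\big),\tag{1}$$
where $f$ ranges over test functions. We also use the following facts [3; 4], in which the $\varepsilon_i$ are independent uniform signs.

- **Sauer's bound.** Given at most $N$ vectors $u_i\in\mathbb R^r$, with $N\ge r$, there are at most $(eN/r)^r$ sets of the form $\{i:\langle v,u_i\rangle>1\}$.
- **Šidák's inequality.** Centered jointly Gaussian rvs satisfy $\Pr(\max_i|\gamma_i|\le t)\ge\prod_i\Pr(|\gamma_i|\le t)$.
- **Contraction.** If $g$ is 1-Lipschitz, then $\mathbb E\sup_z\sum_i\varepsilon_ig(z_i)\le\mathbb E\sup_z\sum_i\varepsilon_iz_i$.
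- **Concentration.** If $R=\sup_y\sum_i\varepsilon_iy_i$ over a set of vectors with $|y|^2\le\sigma^2$, then $\Pr(R>\mathbb ER+t)\le e^{-t^2/(C\sigma^2)}$.

## 4 Algorithms: Lifting by Resampling

Let $P$ be separately variational. The last atom is unrestricted, and so are atoms consisting of a single rv. We assume that the remaining atoms fall into two sets:

- For $k\in\mathcal D$, the atom is $d_k$-valued, and zero probabilities are allowed.
- For $k\in\mathcal C$, the family $\mathcal F_k$ has rank $r_k$.

---
**Algorithm Resample-RHM**

1. Draw $(x_1,\dots,x_{K-1})$ from the marginal of $P$ on the first $K-1$ atoms.
2. Draw $\theta_K$ from $\Pi_K(\cdot\mid x_1,\dots,x_{K-1})$.
3. Independently for each $k<K$, draw $\theta_k$ from $x_k$ as in Section 4.1 if $k\in\mathcal D$, and as in Section 4.2 if $k\in\mathcal C$. If $n_k=1$, put $\theta_k=\delta_{x_k}$.
4. Return $(\theta_1,\dots,\theta_K)$.

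---

The law of the output is the mixing measure $\Phi$, and $P_{Miid}$ denotes the resulting variational form. The algorithm defines a representation. We make no claim about its running time.

For one atom, let $M$ be the Markov kernel that draws $\theta$ from $x$ and then draws $n$ iid values from $\theta$. Let $M_k$ apply this kernel to atom $k$ and leave the other atoms unchanged. These kernels commute, and
$$P_{Miid}=PM_1\cdots M_{K-1}.\tag{2}$$

### 4.1 Resampling Discrete Atoms

Let $(h_1,\dots,h_d)$ be the histogram of $x$. Draw $\theta$ from $\mathrm{Dirichlet}(h_1+1,\dots,h_d+1)$, the posterior under the uniform prior.

### 4.2 Resampling Continuous Atoms

A density fitted to $x$ may badly underestimate the true density at a few sample points. We therefore add point masses at a random set of candidate outliers.

**Fitting.** Let $\mathcal F_0\subseteq\mathcal F$ be countable and dense in the parameter $v$, with a fixed enumeration. For a sample $a=(a_1,\dots,a_h)$ put
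$$T(p,q)=\sum_{i=1}^h\frac{q(a_i)-p(a_i)}{q(a_i)+p(a_i)}.$$
Let $q_a$ be the first element of $\mathcal F_0$ at which $\sup_{q\in\mathcal F_0}T(\cdot,q)$ is within $1$ of its infimum over $\mathcal F_0$.

**Selecting outliers.** Put $u_i=u(a_i)$, and let $V=\{(\langle v,u_i\rangle)_{i\le h}:v\in\mathbb R^r\}$. Define
$$S(z)=\sum_i\min(z_i^2,1),\qquad L_z=\{i:z_i>1\},\qquad\mathcal L_s=\{L_z:z\in V,\ S(z)\le s\}.$$
Draw $j\ge0$ with probability $3\cdot4^{-j-1}$, and then draw a uniform member of $\mathcal L_{2^jr}$. Let $w(\cdot\mid a)$ be the law of this set. It is measurable in $a$, because the condition $L\in\mathcal L_s$ is semialgebraic in $(u_i)$.

**The latent variable.** Let $h=\lfloor n/2\rfloor$. Write $x=(a,b,c)$, where $a$ and $b$ have length $h$, and $c$ is empty or a single point. Draw sets from $w(\cdot\mid a)$ and $w(\cdot\mid b)$ independently. Let $J$ consist of the corresponding positions in $x$, together with the position of $c$ if there is one. Return
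$$\theta=\Big(1-\frac{|J|}n\Big)\bar q+\frac1n\sum_{i\in J}\delta_{x_i},\qquad\bar q=\frac{q_a+q_b}2.\tag{3}$$
Since $|L_z|\le S(z)$, we have $\mathbb E|J|\le3r+1$. Thus $\theta$ is described by two members of $\mathcal F$ and, on average, $O(r)$ points.

## 5 Resampling Lemmas

### 5.1 Discrete Atoms

**Lemma 1** (*Discrete Resampling*). *For every law $p$ on $d$ values, the kernel of Section 4.1 satisfies $p^nM\ge2^{-(d-1)}p^n$.*

*Proof.* Let $\zeta$ be uniform on the unit sphere of $\mathbb C^d$, so that $(|\zeta_j|^2)_j$ is uniform on the simplex. For a histogram $h$ of size $n$, put $e_h(\zeta)=\binom nh^{1/2}\prod_j\zeta_j^{h_j}$. Let $D_n=\binom{n+d-1}{d-1}$.

Distinct monomials are orthogonal, $\mathbb E|e_h|^2=1/D_n$, and $\sum_h|e_h|^2=1$ on the sphere. By Cauchy–Schwarz, every homogeneous polynomial $F$ of degree $n$ therefore satisfies $|F(\varphi)|^2\le D_n\mathbb E|F|^2$ at every unit vector $\varphi$.

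Take $\varphi=(\sqrt{p_j})_j$ and fix a histogram $g$. Put
$$F(\zeta)=\Big(\sum_j\varphi_j\zeta_j\Big)^ne_g(\zeta)=\sum_he_h(\varphi)\,e_h(\zeta)e_g(\zeta),$$
which has degree $2n$. The posterior given $h$ has density $D_n|e_h|^2$. Hence the probability of $g$ under $p^nM$ is
$$\sum_h|e_h(\varphi)|^2D_n\mathbb E|e_he_g|^2=D_n\mathbb E|F|^2\ge\frac{D_n}{D_{2n}}|e_g(\varphi)|^2.$$
The factor $|e_g(\varphi)|^2$ is the probability of $g$ under $p^n$, and $D_{2n}/D_n=\prod_{j=1}^{d-1}\frac{2n+j}{n+j}\le2^{d-1}$. Both laws are exchangeable, so comparing histograms suffices. □

### 5.2 Continuous Atoms

We first show that there are few possible sets of outliers. Unlike Sauer's bound, the count does not involve the number of points.

**Lemma 2** (*Counting Outlier Sets*). *For any $u_1,\dots,u_h\in\mathbb R^r$ and any $s\ge r$, we have $|\mathcal L_s|\le(2s/r)^{Cr}$.*

*Proof.* We construct one random set that equals each member of $\mathcal L_s$ with probability at least $(2s/r)^{-Cr}$.

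Choose a witness $v$ for each member. Append to the $u_i$ the $r$ coordinate vectors multiplied by $\epsilon>0$, where $\epsilon|v|\le1$ for all witnesses. Fix a witness, and put $z_i=\langle v,u_i\rangle$ and $B=\{i:|z_i|>1\}$. Then $B$ contains no appended index, $|B|\le s$, and now $S(z)\le2s$.

*Step 1: removing the dominant coordinates.* For the moment, we allow questions of the form "is $i\in B$?". We maintain a set $O\subseteq B$, a matrix $A\succeq0$ and a counter $j$, initially $\emptyset$, $0$ and $0$. Put
$$G=\sum_{i\notin O}u_iu_i^\top\succ0,\qquad H=A+(2r-j)G.$$
The invariant is that $H\succ0$ and $\tau:=\operatorname{tr}(H^{-1}G)\le\frac12$. It holds initially, and it implies $H':=H-G\succ0$. Let $\tau'=\operatorname{tr}(H'^{-1}G)$, and for $i\notin O$ define
$$\ell_i=\frac{u_i^\top H'^{-1}GH'^{-1}u_i}{\tau'-\tau}-u_i^\top H'^{-1}u_i.$$

Let $\lambda_m$ be the eigenvalues of $G^{-1/2}HG^{-1/2}$, and put $b_m=1/(\lambda_m-1)$ and $c_m=1/\lambda_m$. Then $b_m-c_m=b_mc_m$. By Cauchy–Schwarz, $(\tau'-\tau)^2\le\tau\sum b_m^2c_m\le\sum b_m^2c_m$. Therefore
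$$\sum_{i\notin O}\ell_i=\frac{\sum b_mc_m+\sum b_m^2c_m}{\tau'-\tau}-\tau'\ge1-\tau\ge\tfrac12.\tag{4}$$

Draw $i\notin O$ with probability proportional to $\max(\ell_i,0)$, and ask whether $i\in B$.

- If no, add $u_iu_i^\top/\ell_i$ to $A$ and increase $j$ by one. The new $H$ is $H'+u_iu_i^\top/\ell_i\succ0$. By the Sherman–Morrison formula, $\tau$ is unchanged.
- If yes, add $i$ to $O$. This decreases $G$. Since $A\succeq0$, the min–max principle shows that no eigenvalue of $G^{-1/2}AG^{-1/2}$ decreases. Hence no $\lambda_m$ decreases.

In both cases the invariant is preserved. Stop when $j=4r$. At that time $A\succ2rG$, and at most $4r+s\le5s$ questions have been asked.

By (4), each question increases $v^\top Av$ by at most $2\sum_{i\notin B}z_i^2\le4s$ in conditional expectation. By Markov's inequality, with probability at least $\frac12$ we end with
$$O\subseteq B,\qquad v^\top Gv\le20s^2/r.\tag{5}$$

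There are at most $\binom{4r+\lfloor s\rfloor}{4r}\le(4s/r)^{4r}$ possible strings of answers. Instead of asking questions, guess the string uniformly in advance, and abort if the procedure becomes undefined. The procedure no longer depends on $v$, and it achieves (5) with probability at least $\frac12(4s/r)^{-4r}$.

*Step 2: guessing the other coordinates.* In the norm defined by $G$, the ellipsoid in (5) is covered by at most $(10s/r)^r$ balls of radius $\sqrt r$. Choose a center $v_0$ uniformly, and put $\tilde v=v_0+\gamma$ with $\gamma\sim N(0,G^{-1})$. Let
$$\Omega=\{y:|\langle y,u_i\rangle|\le\tfrac14\text{ for all }i\notin O\}.$$

The variances $\sigma_i^2=u_i^\top G^{-1}u_i$, for $i\notin O$, are at most $1$ and sum to $r$. Šidák's inequality gives $\Pr(\gamma\in\Omega)\ge\prod_ie^{-C\sigma_i^2}=e^{-Cr}$. Since $\Omega$ is symmetric, $\Pr(\gamma\in\Omega+y)\ge e^{-y^\top Gy/2}\Pr(\gamma\in\Omega)$ for every $y$. Hence, given (5), we have $\tilde v-v\in\Omega$ with probability at least $(10s/r)^{-r}e^{-Cr}$.

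*Step 3: guessing the set.* On this event, the set $W=O\cup\{i\notin O:\langle\tilde v,u_i\rangle>\frac34\}$ satisfies
$$L_z\subseteq W\subseteq\{i:|z_i|>\tfrac12\}.$$
So $|W|\le8s$. Output a uniformly chosen set of the form $\{i\in W:\langle v',u_i\rangle>1\}$. By Sauer's bound, it equals $L_z$ with probability at least $(8es/r)^{-r}$. Multiplying the three probabilities completes the proof. □

For $z\in V$, the least $j\ge0$ with $2^jr\ge S(z)$ satisfies $j+1\le1+2S(z)/r$. Lemma 2 therefore gives
$$-\log w(L_z\mid a)\le C\big(r+S(z)\big).\tag{6}$$

Next we bound the error of the fitted density. Let $\Delta(p,q)=\int\frac{(p-q)^2}{p+q}\,d\mu$. For $p,q\in\mathcal F$, put $z=\log(q/p)$ and $\psi=\frac{q-p}{q+p}=\tanh(z/2)$. Direct calculation gives
$$\mathbb E_p\psi=-\tfrac12\Delta(p,q),\qquad\mathbb E_p\psi^2\le\Delta(p,q),\qquad\min(z^2,1)\le5\psi^2.\tag{7}$$

**Lemma 3** (*Error of the Fit*). *If $p\in\mathcal F$ and $a\sim p^h$, then $h\,\mathbb E\Delta(p,q_a)\le Cr$.*

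*Proof.* Let $Z=\sup_{q\in\mathcal F_0}[T(p,q)+h\Delta(p,q)/4]$. The function $T$ is continuous in each parameter, uniformly in the other. So the definition of $q_a$ gives
$$T(q_a,p)\le\sup_{q\in\mathcal F_0}T(p,q)+1\le Z+1.$$
As $T$ is antisymmetric, $h\Delta(p,q_a)/4\le2Z+1$. It remains to show that $\mathbb EZ\le Cr$.

Put $g(t)=\tanh(t/2)+\frac18\tanh^2(t/2)$. By (7), $\Delta/4\le-\mathbb E_p(\psi+\psi^2/4)$, so
$$Z\le\sup_q\Big[\sum_i\big(g(z)-\tfrac18\psi^2\big)(a_i)-h\,\mathbb E_p\big(g(z)+\tfrac18\psi^2\big)\Big].$$
Replace the last expectation by an independent sample, and swap the two samples coordinatewise at random. With (7), this gives
$$\mathbb EZ\le2\,\mathbb E\sup_{z\in V}\Big[\sum_i\varepsilon_ig(z_i)-\frac{S(z)}{40}\Big].\tag{8}$$

Condition on $a$. The function $g$ is increasing and 1-Lipschitz, with $\int g'=2$ and $g(t)^2\le2\min(t^2,1)$. For $s\ge r$, let $R_s$ be the supremum of $\sum_i\varepsilon_ig(z_i)$ over $z\in V$ with $S(z)\le s$. Partition these $z$ according to the set $B=L_z\cup L_{-z}$. By Lemma 2 there are at most $(2s/r)^{Cr}$ classes. Within one class we split the sum in two.

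- Outside $B$, the vector $z$ lies in a ball of radius $\sqrt s$ in a space of dimension at most $r$. By contraction, the expected supremum of this part is at most $\sqrt{rs}$.
- On $B$, write $g(t)=\int_0^\infty[g'(y)\mathbf 1_{t>y}-g'(-y)\mathbf 1_{-t>y}]\,dy$. This part is then at most $2\max_L|\sum_{i\in L}\varepsilon_i|$, where by Sauer's bound $L$ ranges over at most $(es/r)^r$ subsets of $B$. Its expectation is at most $C\sqrt{rs\log(2s/r)}$.

Concentration and a union bound over the classes give
$$\Pr\Big(R_s>C\sqrt{rs\log(2s/r)}+t\Big)\le e^{-t^2/(Cs)}.$$
Let $s_0$ be a sufficiently large constant multiple of $r$, and put $s_j=2^js_0$. Then $\mathbb ER_{s_0}\le Cr$ and $\mathbb E(R_{s_j}-s_j/80)_+\le Ce^{-s_j/C}$. The supremum in (8) is at most $R_{s_0}+\sum_{j\ge1}(R_{s_j}-s_j/80)_+$, which has expectation at most $Cr$. □

We now prove the resampling inequality. It is stronger than the bound $\mathrm{KL}(p^n\|p^nM)\le Cr$, and the stronger form is what lets errors add over atoms.

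**Lemma 4** (*Continuous Resampling*). *Let $\mathcal F$ have rank $r$, and let $M$ be the kernel of Section 4.2. For every $n\ge2$, every $p\in\mathcal F$ and every test function $f$,*
$$\mathbb E_{p^n}\log Mf\ \ge\ \mathbb E_{p^n}\log f-Cr.$$

*Proof.* Averaging $f$ over permutations leaves $Mf$ unchanged and does not decrease $\mathbb E\log f$. So assume that $f$ is symmetric. Let $x=(a,b,c)\sim p^n$.

*Step 1: the outliers.* Define
$$A_a=\{\log(p/q_a)>1\},\qquad\alpha_a=p(A_a),\qquad p_a=p(\cdot\mid A_a^c),$$
and likewise for $b$. We have $\alpha_a<1$, because $p$ and $q_a$ are positive probability densities. By (7), $\alpha_a\le5\Delta(p,q_a)$.

Let $L=\{i:a_i\in A_b\}$ and $L'=\{i:b_i\in A_a\}$, and let $J$ be the corresponding set of positions in (3). The halves $a$ and $b$ are independent. So (6), (7) and Lemma 3 give
$$\mathbb E|L|\le Cr,\qquad\mathbb E\log\frac1{w(L\mid a)}\le Cr,\qquad\mathbb E\Big[(h-|L|)\log\frac1{1-\alpha_b}\Big]\le Cr.\tag{9}$$
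The last bound uses $(1-\alpha)\log\frac1{1-\alpha}\le\alpha$. The same bounds hold with the halves exchanged.

Let $N_x$ be the law that keeps the coordinates in $J$ and draws the others iid from $\bar q$. Put $m=|J|$. In $n$ draws from (3), each of the $m$ point masses is selected exactly once with probability
$$\frac{n!/n^n}{(n-m)!/(n-m)^{n-m}}=\prod_{j=n-m+1}^n\Big(1-\frac1j\Big)^{j-1}\ge e^{-m}.$$
Hence $Mf(x)\ge w(L\mid a)\,w(L'\mid b)\,e^{-m}\int f\,dN_x$. By (9),
$$\mathbb E\log Mf\ge\mathbb E\log\int f\,dN_x-Cr.\tag{10}$$

*Step 2: a coupling that preserves $p^n$.* Form $a'$ by keeping the coordinates of $a$ in $L$ and redrawing the others iid from $p_b$. Given $b$, the vector $a'$ has law $p^h$. Thus $(a',b)\sim p^{2h}$.

Let $Y=(L',(b_i)_{i\in L'})$. Draw $b'$ from the conditional law of $b$ given $(a,a',Y)$, using fresh randomness. Then $(a',b')$ has the same law as $(a',b)$. Let $\Gamma_x$ be the conditional law of $(a',b',c)$ given $x$. We have shown that $\Gamma$ preserves $p^n$. By (1),
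$$\mathbb E\log\int f\,dN_x\ge\mathbb E_{p^n}\log f-\mathbb E\,\mathrm{KL}(\Gamma_x\|N_x).\tag{11}$$

Let $\Gamma_x^0$ keep the coordinates in $J$, redraw the rest of $a$ iid from $p_b$, and independently redraw the rest of $b$ iid from $p_a$. Applying (1) to truncations of $d\Gamma_x^0/dN_x$ gives
$$\mathrm{KL}(\Gamma_x\|N_x)\le2\,\mathrm{KL}(\Gamma_x\|\Gamma_x^0)+\log\int\frac{d\Gamma_x^0}{dN_x}\,d\Gamma_x^0.\tag{12}$$
By (10) and (11), it suffices to show that both terms have expectation at most $Cr$.

*Step 3: the first term.* The first halves under $\Gamma_x$ and $\Gamma_x^0$ have the same law. Under $\Gamma_x^0$, the second half has exactly the conditional law of $b$ given $(a,Y)$. Writing $I$ for mutual information, the chain rule gives
$$\mathbb E\,\mathrm{KL}(\Gamma_x\|\Gamma_x^0)=I(b;a'\mid a,Y)\le I(b;a'\mid a).$$
The inequality holds because $Y$ is a function of $(a,b)$.

Let $R_a$ be the law that draws a set from $w(\cdot\mid a)$, keeps those coordinates of $a$, and redraws the others from $p$. It does not depend on $b$, and
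$$\mathrm{Law}(a'\mid a,b)\le\frac{(1-\alpha_b)^{-(h-|L|)}}{w(L\mid a)}\,R_a.$$
By (9), $I(b;a'\mid a)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(a'\mid a,b)\,\|\,R_a\big)\le Cr$.

*Step 4: the second term.* This term equals
$$(h-|L|)\log\int\frac{p_b^2}{\bar q}\,d\mu+(h-|L'|)\log\int\frac{p_a^2}{\bar q}\,d\mu.$$
We have the pointwise bound
$$\mathbf 1_{A_b^c}\frac{p^2}{\bar q}\le2p-\bar q+7\,\frac{(p-\bar q)^2}{p+\bar q}.$$
On $A_b^c$ it follows from $p+\bar q\le(2e+1)\bar q\le7\bar q$. Elsewhere it holds because the right side is always nonnegative.

Integrating, and using the convexity of $\Delta$, we obtain
$$\log\int\frac{p_b^2}{\bar q}\,d\mu\le2\log\frac1{1-\alpha_b}+\frac72\big(\Delta(p,q_a)+\Delta(p,q_b)\big).$$
The same holds with $a$ and $b$ exchanged. Now (9) and Lemma 3 bound the expectation by $Cr$. □

## 6 Error of Variational RHMs

### 6.1 Upper Bounds

**Theorem 5** (*From Separate to Joint Variational Forms*). *Let $P$ be separately variational. Suppose that each atom $k<K$ with $n_k\ge2$ either is $d_k$-valued ($k\in\mathcal D$) or has a family of rank $r_k$ ($k\in\mathcal C$). Then, for an absolute constant $C$,*
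$$\mathrm{KL}(P\|P_{Miid})\le\mathcal E:=(\log2)\sum_{k\in\mathcal D}(d_k-1)+C\sum_{k\in\mathcal C}r_k.$$
*If $\mathcal C$ is empty, then moreover $P\le2^{\sum_{k\in\mathcal D}(d_k-1)}P_{Miid}$.*

*Proof.* Write $M_{\mathcal D}$ and $M_{\mathcal C}$ for the products of the $M_k$ over the two sets. The other kernels in (2) are identities.

For $k\in\mathcal D$, condition on the other atoms and integrate Lemma 1 against $\Pi_k$. This gives $PM_k\ge2^{-(d_k-1)}P$. Markov kernels preserve inequalities between measures, so $PM_{\mathcal D}\ge\kappa P$, where $\kappa=2^{-\sum_{\mathcal D}(d_k-1)}$. Hence $P_{Miid}\ge\kappa PM_{\mathcal C}$, which proves the second claim.

For $k\in\mathcal C$, the same conditioning and Lemma 4 give $\mathbb E_P\log M_kf\ge\mathbb E_P\log f-Cr_k$. Since $M_kf$ is again a test function, we can iterate. By Jensen's inequality,
$$\log\mathbb E_{P_{Miid}}f\ge\log\kappa+\mathbb E_P\log M_{\mathcal C}f\ge\mathbb E_P\log f-\mathcal E.$$
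Formula (1) gives the first claim. □

For example, the competing workshops model used in [1] has two binary atoms and one single rv. It therefore satisfies $P\le2P_{Miid}$ for all weights and all numbers of people and workshops.

The guarantee also survives inference. Eliminating an atom leaves the remaining law separately variational over the same families. Observing individual rvs in a self-join-free RHM gives another such RHM, with no larger ranks. So every such posterior satisfies the same bound, with its own variational form, however unlikely the evidence.

The error vanishes on any vanishing fraction of the population. For general continuous exchangeable laws, the corresponding range is only $o(\sqrt n)$ rvs [5].

**Corollary 6** (*Subpopulations*). *Under the assumptions of Theorem 5, let $P'$ be a marginal of $P$ that keeps at most $\alpha n_k$ rvs of each atom $k$. Then $\mathrm{KL}(P'\|Q')\le\alpha\mathcal E$ for some variational form $Q'$.*

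*Proof.* Write $P_{Miid}=\int Q_\theta\,\Phi(d\theta)$. Give $(x,\theta)$ the law $\frac{dP}{dP_{Miid}}(x)\,Q_\theta(dx)\,\Phi(d\theta)$, and let $P_\theta$ be the conditional law of $x$. Then $x\sim P$, and the chain rule gives $\mathbb E\,\mathrm{KL}(P_\theta\|Q_\theta)\le\mathcal E$.

Expand $\mathrm{KL}(P_\theta\|Q_\theta)$ by the chain rule over individual rvs. Since $Q_\theta$ is a product, convexity bounds the divergence on any subset of rvs by the sum of the terms belonging to that subset. Choose the subset uniformly, with the prescribed size in each atom. Each term is included with probability at most $\alpha$. Finally, average over $\theta$ by convexity. By exchangeability, every such subset has marginal $P'$. □

### 6.2 Lower Bounds

**Theorem 7** (*Linear Error Is Necessary*). *Fix $d\ge2$ and $0<\rho<1$. Let $P_n$ have two $d$-valued atoms of size $n$, joined by the single potential $\phi(x,y)=\exp(-\rho d\,\mathbf 1_{x=y}/n)$. For any variational forms $Q_n$,*
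$$\liminf_n\mathrm{KL}(P_n\|Q_n)\ge\frac{d-1}2\Big(\log(1+\rho)-\frac\rho{1+\rho}\Big).$$
*If $P_n\le c_nQ_n$, then $\liminf_nc_n\ge(1+\rho)^{(d-1)/2}$.*

These atoms also have rank $d$, so both terms of $\mathcal E$ have the optimal order already for two atoms. As $\rho\to1$, the divergence bound exceeds $0.096(d-1)$, and the domination bound tends to $2^{(d-1)/2}$.

*Proof.* Let $\pi$ be the uniform law, and let $\hat\alpha$ and $\hat\beta$ be the empirical laws of the two atoms. Put $D=d-1$, $\xi=\sqrt{dn}(\hat\alpha-\pi)$ and $\eta=\sqrt{dn}(\hat\beta-\pi)$. The density of $P_n$ with respect to $\pi^{2n}$ is proportional to $e^{-\rho\langle\xi,\eta\rangle}$. Under $\pi^{2n}$, the vectors $\xi$ and $\eta$ converge to independent standard Gaussians in the $D$-dimensional sum-zero space.

We check uniform integrability of the weight. Let $\chi(a)=a\log a-a+1$. For $s\ge0$ and $0\le t\le1$,
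$$st-\chi(1+s)\le e^t-1-t\le\sum_{j\ge2}\frac{t^j}{j(j-1)}=\chi(1-t).$$
So $-(a-1)(b-1)\le\chi(a)+\chi(b)$ for all $a,b\ge0$. Summing over the $d$ values gives
$$-\langle\xi,\eta\rangle\le n\mathrm{KL}(\hat\alpha\|\pi)+n\mathrm{KL}(\hat\beta\|\pi).$$

Agrawal [6] proved that $\mathbb E_{\pi^n}e^{\rho'n\mathrm{KL}(\hat\alpha\|\pi)}\le(1-\rho')^{-D}$ for $0\le\rho'<1$. Taking $\rho'>\rho$ shows that the weight is bounded in $L^{\rho'/\rho}$. All moments of $\xi$ and $\eta$ are bounded under $\pi^{2n}$. It follows that under $P_n$, the vector $W=(\xi+\eta)/\sqrt2$ converges to $N(0,I/(1+\rho))$, together with its second moment.

Let $E$ be the event that both empirical laws are within $n^{-1/4}$ of $\pi$. Then $P_n(E)\to1$. For $\lambda>0$, put
$$f_n=e^{-\lambda|W|^2/2}\big(\mathbf 1_E+(1+\lambda)^{-D/2}\mathbf 1_{E^c}\big).$$
We claim that $\limsup_n\mathbb E_{Q_n}f_n\le(1+\lambda)^{-D/2}$. It suffices to treat products $\theta_n^n\otimes\theta_n'^{\,n}$, along subsequences on which $(\theta_n,\theta'_n)$ converges.

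- If the limit is not $(\pi,\pi)$, the probability of $E$ tends to zero, and the claim follows.
- Otherwise $W-\mathbb EW$ converges to $N(0,I)$. The translates of $e^{-\lambda|\cdot|^2/2}$ are uniformly bounded and Lipschitz, so their expectations converge uniformly. Each has Gaussian expectation at most $(1+\lambda)^{-D/2}$.

Now $\mathbb E_{P_n}\log f_n\to-\lambda D/(2+2\rho)$. Formula (1) with $\lambda=\rho$ gives the first assertion. Also $\mathbb E_{P_n}f_n\to(1+\lambda/(1+\rho))^{-D/2}$. Letting $\lambda\to\infty$ gives the second. □

**Proposition 8** (*A Self-Join*). *Let $n$ be even. Let $P$ have one $\{\pm1\}$-valued atom, joined to itself by $\phi(x,x')=e^{-xx'}$. Every variational form $Q$ satisfies $\mathrm{KL}(P\|Q)\ge0.48\log n-\log2$.*

*Proof.* The weight of $x$ is $e^{-(\sum_ix_i)^2}$, and the central binomial coefficient is the largest. So the event $E=\{\sum_ix_i=0\}$ has $P(E)\ge1/\sum_{j\in\mathbb Z}e^{-4j^2}>0.96$. Every iid law gives $E$ probability at most $\binom n{n/2}2^{-n}\le n^{-1/2}$. Data processing gives $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$. □

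## 7 Related Work

Choi and Amir [1] introduced the variational forms studied here, and derived error bounds from the finite de Finetti theorems of Diaconis and Freedman [5]. Later bounds in relative entropy [7] also concern a marginal of a larger exchangeable vector. Chen et al. [8] give lifted algorithms that fit mixtures to hybrid models. Theorem 5 concerns the approximation error of the whole model and assumes no extension.

The closest results for whole vectors are de Finetti reductions. Bardet, Lancien and Nechita [2] dominate any $d$-valued exchangeable law by $O(n^{(d-1)/2})$ times a mixture. One of their proofs uses the kernel of Section 4.1, which comes from the quantum measure-and-prepare map [9]. Lemma 1 uses the standard symmetric-subspace calculation for that map. Applying it to conditionally iid atoms removes the dependence on $n$.

Eldan [10] bounds the mean-field error of bounded-spin models by the rank of the interaction times a logarithm of its size and strength. That result concerns a single product measure and the opposite direction of KL divergence, and it does not require exchangeability. The Gaussian linearization of attractive interactions in Section 2 is the classical Hubbard–Stratonovich transform; see [11] for its relation to extendibility. Han and Niles-Weed [12] obtain bounds independent of $n$ for a different class, the randomly permuted product measures. Sample amplification [13] is a related resampling problem, posed in total variation.

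The proofs for continuous atoms borrow several techniques. The fit is a $\rho$-type estimator in the sense of Baraud, Birgé and Sart [14]. Their general bounds for VC classes carry a logarithmic factor, which is why we prove Lemma 3. Inequality (8) is the offset symmetrization of [15]. Inequality (4) is the lower barrier argument of Batson, Spielman and Srivastava [16], randomized as in [17]. Here it is run while vectors are being deleted. Step 2 of Lemma 2 uses the Gaussian shift argument familiar from the dual Sudakov inequality [3].

## 8 Conclusions

For self-join-free RHMs with finite-valued or finite-rank atoms, the error of a variational form is controlled by the dimensions of the atoms alone. The worst-case error is linear in those dimensions and need not tend to zero as the population grows.

Several questions remain. The optimal base for discrete domination lies between $\sqrt2$ and $2$. We do not know whether pointwise domination holds for general finite-rank atoms. Two continuous atoms joined by a potential of infinite rank, such as $e^{-|x-y|}$, are not covered. Finally, we have not shown how to compute the mixing measure efficiently.

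## References

[1] J. Choi and E. Amir. Lifted relational variational inference. UAI, 2012. arXiv:1210.4867.

[2] I. Bardet, C. Lancien and I. Nechita. de Finetti reductions for partially exchangeable probability distributions. arXiv:1801.05240.

[3] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991. See also S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford, 2013.

[4] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.

[5] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Ann. Probab.*, 1980.

[6] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 2020.

[7] L. Gavalakis, O. Johnson and I. Kontoyiannis. Finite de Finetti bounds in relative entropy. arXiv:2407.12921.

[8] Y. Chen, Y. Yang, S. Natarajan and N. Ruozzi. Lifted hybrid variational inference. arXiv:2001.02773.

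[9] G. Chiribella. On quantum estimation, quantum cloning and finite quantum de Finetti theorems. TQC, 2010.

[10] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530.

[11] T. Liggett, J. Steif and B. Tóth. Statistical mechanical systems on complete graphs, infinite exchangeability, finite extensions and a discrete finite moment problem. *Ann. Probab.*, 2007.

[12] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. Preprint, 2024.

[13] B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315.

[14] Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.*, 2017.

[15] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.

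[16] J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[17] A. Chkifa and M. Dolbeault. Randomized least-squares with minimal oversampling and interpolation in general spaces. *SIAM J. Numer. Anal.*, 2024.
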